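# Spectrally Flat Apertures with Power-Saving Error at a Dense Set of Transmissivities

Claude

*Autonomous unpublished manuscript*

**Abstract.** For an IID scene, the best coded aperture should be spectrally flat, with a transmissivity set by the ratio of shot noise to thermal noise. Classical flat masks exist only at isolated transmissivities. For every fraction $p\in(0,1)$ whose denominator is an odd prime power, we construct on-off masks of transmissivity $p+O(1/N)$ that are flat at every nonzero frequency to relative error $N^{-\delta}$. Here $\delta=\delta(p)>0$, and a suitable period $N$ exists within $n^{1-\delta}$ of every large $n$. For a dense set of noise ratios, this determines the largest mutual information per pixel up to a power-saving error. It is attained to that accuracy by circulant masks at the periods $N$, and by Toeplitz masks at all large sizes.

## 1. Introduction

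A coded-aperture camera replaces the lens by a mask and recovers the scene computationally. Opening more of the mask collects more light, but it also raises the shot noise and can worsen the conditioning.

Yedidia, Thrampoulidis and Wornell [1] studied this tradeoff through mutual information. For IID scenes, they showed that half-open, spectrally flat masks are optimal when thermal noise dominates, with convergence rate $O(\log n/n)$. For stronger shot noise they proposed random masks of lower transmissivity. Random masks are not flat, and they lose a fixed amount of information per pixel.

In this paper we extend the optimality of flat masks, with a power-saving rate, to a dense set of noise ratios. The comparison is against all masks, including gray and non-circulant ones.

Exactly flat masks are cyclic difference sets, as used in uniformly redundant arrays [3]. Up to complementation, the classical constructions of positive density give $1/q$ for prime powers $q$ [4, 5], and the power-residue densities $1/2$, $1/4$ and $1/8$ [6]. Ajjanagadde et al. [2] used the last three to come within a factor $8/7$ of the optimal exposure time, at the lengths where these sets exist. Asymptotic spectral properties of cyclotomic sequences are studied in [7]. The recent ultraflat Littlewood polynomials [8] give nearly half-open masks of every large length, with relative error $o(1)$ and no stated rate. We know of no earlier power-saving result at a transmissivity such as $2/5$.

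## 2. Model

We use the IID model of [1], with a wider class of apertures.

**Scene and noise.** The scene has $n$ independent Gaussian pixels of unit variance, and the sensor has $n$ pixels. The thermal noise power $W>0$ and the shot noise parameter $J\ge0$ are fixed as $n$ grows.

**Aperture.** An aperture is a transfer matrix $\mathbf A\in[0,1]^{n\times n}$. Its transmissivity $\rho$ is the mean of its entries. It is *on-off* if all entries are $0$ or $1$. A mask with $2n-1$ cells gives a Toeplitz matrix. If the mask has period $n$, as in [1], the matrix is circulant, and its eigenvalues $\lambda_0,\dots,\lambda_{n-1}$ are the DFT of one period.

**Mutual information.** In the normalization of [1], the mutual information per pixel is
$$\overline{\mathcal I}(\mathbf A)=\frac1n\log\det\Big(\mathbf I+\frac{\mathbf A\mathbf A^T}{n(W+\rho J)}\Big).$$

## 3. Results

All proofs are in Appendix A.

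### 3.1. Upper bound

Put $C(\rho)=\log\big(1+\frac{\rho(1-\rho)}{W+\rho J}\big)$. Its maximizer, found in [1], and its maximum are
$$p^\star=\frac1{1+\sqrt{1+J/W}},\qquad C^\star=\log\Big(1+\frac1{(\sqrt W+\sqrt{W+J})^2}\Big).$$
The Jensen argument of [1] applies to every aperture.

**Proposition 3.1.** *Every aperture of transmissivity $\rho$ satisfies $\overline{\mathcal I}\le C(\rho)+\frac1n\log(1+n/W)$.*

### 3.2. Spectrally flat patterns

Let $\mathcal P$ be the set of fractions $r/q\in(0,1)$ with $q$ an odd prime power. It is dense in $[0,1]$. The following is our main result.

**Theorem 3.2.** *For each $p\in\mathcal P$ there is $\delta\in(0,1)$ with the following property. For every sufficiently large $n$, there are a period $N\in[n,n+n^{1-\delta}]$ and a pattern in $\{0,1\}^N$ with $\lfloor pN\rfloor$ ones such that*
$$\left|\frac{|\lambda_k|^2}{Np(1-p)}-1\right|\le N^{-\delta}\qquad(1\le k<N).$$

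*Remark 1.* At $p=1/q$, Singer sets are exactly flat, but their periods grow geometrically. The periods in Theorem 3.2 have relative gaps $O(N^{-\delta})$. This is what allows every scene size to be treated below.

### 3.3. Optimal mutual information

**Theorem 3.3.** *Fix $W>0$, $J\ge0$ and $p\in\mathcal P$, and take $\delta$ from Theorem 3.2.*

1. *The circulant masks of Theorem 3.2 have $\overline{\mathcal I}=C(p)+O(N^{-\delta})$.*
2. *For every large $n$, some on-off Toeplitz mask has $\rho=p+O(n^{-\delta})$ and $\overline{\mathcal I}=C(p)+O(n^{-\delta})$.*

*In particular, suppose $J/W=q(q-2r)/r^2$, where $q$ is an odd prime power and $r$ is an integer with $0<r<q/2$. Then, with $\delta=\delta(r/q)$,*
$$\max_{\mathbf A\in[0,1]^{n\times n}}\overline{\mathcal I}(\mathbf A)=C^\star+O(n^{-\delta}),$$
*and the masks above with $p=r/q$ attain the maximum to this accuracy.*

*Remark 2.* These noise ratios are dense in $(0,\infty)$. For example, $J/W=5/4$ gives $p^\star=2/5$. At each such ratio, the new masks beat both designs of [1] by a fixed amount per pixel. Half-open flat masks give $C(1/2)<C^\star$. The best Bernoulli masks give $\mathbb E\log(1+(e^{C^\star}-1)\xi)$, with $\xi$ a unit exponential variable, and this is below $C^\star$ by strict concavity.

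*Remark 3.* For all other $W>0$ and $J\ge0$, letting $p\to p^\star$ within $\mathcal P$ shows that the maximum still tends to $C^\star$. We obtain no rate in that case.

## 4. Discussion and Future Work

The construction has two stages. On one fixed finite group, we find a binary function that a change of Fourier phases turns into a function of *exactly* constant modulus. We then realize those phases approximately by Gauss sums. The number of phases does not grow with the length, so a power saving is possible.

Giving each Fourier coefficient of a fixed function a region proportional to its energy is an idea also used in [8], there with an approximate packing. Our packing is exact, and it respects the algebraic relations among Gauss sums. Its building blocks adapt constructions of Gordon–Mills–Welch [5], Maiorana–McFarland [9] and Björck [10].

The exponent $\delta$ is very small, so the result is asymptotic and does not give practical masks. We leave open transmissivities outside $\mathcal P$, an exponent independent of $p$, and power savings for circulant masks of every period.

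## Appendix A. Proofs

Write $p=r/\ell^d$ with $\ell$ an odd prime. Put $\sigma^2=p(1-p)$, $e(x)=e^{2\pi\mathrm ix}$ and $\zeta=e(1/\ell)$. Let $B(x)=\{x\}-\frac12$ for $x\notin\mathbb Z$, and $B(x)=0$ for $x\in\mathbb Z$.

Groups are finite and abelian. Fourier coefficients $\widehat F$ are averages, and the *spectrum* of $F$ is the support of $\widehat F$. When characters are written additively, $\alpha$ stands for $x\mapsto e(\langle\alpha,x\rangle)$. A *multiplier* $\Lambda$ is a unimodular function on the dual group, and $\Lambda[F]$ is the function with coefficients $\Lambda\widehat F$.

A function $v$ on $H$ is *flat* if $\widetilde v:=|H|^{1/2}\widehat v$ is unimodular. A *chirp* is a unimodular flat function. Chirps exist on products of groups of prime order: take tensor products of $e(x^2/P)$ for odd primes $P$ and of $(1,\mathrm i)$ for $P=2$.

### A.1. Cited results

For a character $\chi$ of order $k$ modulo a prime $P$, let $g(\chi)=\sum_s\chi(s)e(s/P)$. Define the unimodular numbers
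$$\gamma_\chi(x)=g(\chi^{kx})/\sqrt P,\qquad 0\ne x\in\tfrac1k\mathbb Z/\mathbb Z.$$

**(G) Gauss sum identities** [16]. We have $\gamma_\chi(x)\gamma_\chi(-x)=\chi(-1)^{kx}$. If $\ell\mid k$ and $\ell x\neq0$, the Hasse–Davenport product formula gives
$$\prod_{v\bmod\ell}\gamma_\chi(x+v/\ell)=\chi(\ell)^{-k\ell x}\gamma_\chi(\ell x).$$

**(D) Davenport's identity** [11]. For rational $x$, with $\mu$ the Möbius function,
$$\sin2\pi x=-\pi\sum_{m\ge1}\frac{\mu(m)}mB(mx).$$

**(W) Weil's theorem on Jacobi sums** [12]. Let $k\ge3$. Let $\mathfrak p_0\nmid 2k$ and $\mathfrak p=\beta\mathfrak p_0$ be degree-one primes of $\mathbb Q(e(1/k))$, with $\beta\equiv1\pmod{2k^2}$ multiplicatively. Let $\chi_0,\chi$ be their $k$-th power residue symbols. The norms agree modulo $2k$, so $\chi(-1)=\chi_0(-1)$. Put $R=\gamma_\chi/\gamma_{\chi_0}$. Then, for $x,y,x+y\ne0$,
$$\frac{R(x)R(y)}{R(x+y)}=\prod_{u\in\mathbb Z_k^\times}\beta_u^{\{ux\}+\{uy\}-\{ux+uy\}}.$$
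Here $\beta_u$ is the image of $\beta$ under the inverse of the automorphism $e(1/k)\mapsto e(-u/k)$.

**(P) Prime ideals in small regions** (Duke [13], Coleman [14]). Fix a totally complex number field, a modulus $\mathfrak m$ and an ideal $\mathfrak a$ prime to $\mathfrak m$. Prescribe an argument at one embedding from each conjugate pair. Then there is $\delta>0$ such that, for every large $X$, some $\beta\equiv1\pmod{\mathfrak m}$ has these two properties:

- $\beta\mathfrak a$ is a degree-one prime with norm in $[X,X+X^{1-\delta}]$;
- the arguments of $\beta$ are within $O(X^{-\delta})$ of the prescribed ones.

This is the existence form of the prime ideal theorem in a ray class, with the norm and the Hecke angles localized. The argument is also written out for modulus $1$ in [15, §2]. Its analytic inputs, Theorems 2.5 and 2.6 there, are stated for every modulus.

### A.2. A binary function with rational spectral weights

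**Lemma A.1.** *For every group $G$ and integer $0\le r\le|G|$, there are a group $G'$ and a function $w:G\times G'\to\{0,1\}$ such that:*

- *$w$ has exactly $r$ ones on each fibre $G\times\{y\}$;*
- *$|\widehat w|^2$ is rational everywhere;*
- *every prime factor of $|G'|$ is smaller than some prime factor of $|G|$.*

*Proof.* We use induction on $|G|$; the trivial group is immediate. Choose a subgroup $G_1$ of prime index $P$, with quotient map $g\mapsto\bar g\in\mathbb F_P$. Write $r=r_1+|G_1|r_2$, with $0\le r_1\le|G_1|$ and $0\le r_2\le P-1$. Take $w_1$ for $(G_1,r_1)$ and $w_2$ for $(\mathbb F_P^\times,r_2)$. With $G'=G_1'\times G_2'\times\mathbb F_P^\times$, set
$$w(g,y_1,y_2,y)=\begin{cases}w_1(g,y_1),&\bar g=0,\\ w_2(y\bar g,y_2),&\bar g\ne0.\end{cases}$$
The first and third properties are clear. For the second, consider the coefficient at a character $(\chi,\eta_1,\eta_2,\eta)$.

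If $\chi$ is nontrivial on $G_1$, the second branch contributes nothing. The coefficient is then $0$ or $P^{-1}\widehat w_1(\chi|_{G_1},\eta_1)$.

Suppose $\chi$ is trivial on $G_1$. The first branch contributes $r_1/|G|$ if $\eta_1,\eta_2,\eta$ are all trivial, and $0$ otherwise. The second contributes $0$ or
$$P^{-1}\widehat w_2(\eta,\eta_2)\sum_{s\in\mathbb F_P^\times}\eta(s)\overline{\chi(s)}.$$
This has rational squared modulus, and it is itself rational when $\eta,\eta_2$ are trivial. Hence $|\widehat w|^2$ is rational in every case. ∎

Put $T=\ell^{d+2}$. On a group with a factor $\mathbb Z_T$ and coordinate $t$, let $j(\alpha)\in\frac1T\mathbb Z/\mathbb Z$ be the $t$-frequency of a character $\alpha$. A *block* is a coset of the group generated by the character $e(t/\ell^2)$. Each block has $\ell^2$ members.

**Lemma A.2.** *There are a group $E_0=\mathbb Z_T\times\mathbb F_\ell^d\times E_1$, where $E_1$ has no element of order $\ell^2$, and a function $F_0:E_0\to\{0,1\}$ of mean $p$ with the following properties. The spectrum $I$ of $F_0-p$ is a union of blocks. On each block, $|\widehat F_0|^2$ is a rational constant. For every $a\in I$, the order of $j(a)$ is at least $\ell^3$, and the $\mathbb F_\ell^d$-frequency $b(a)$ is nonzero.*

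*Proof.* Take $w$ from Lemma A.1 for $G=\mathbb F_\ell^d$, so that $\ell\nmid|G'|$. Let $t_0,\dots,t_{d+1}$ be the base-$\ell$ digits of $t$, starting with the least significant. Introduce variables $x_i\in\mathbb F_\ell^{i+1}$ for $1\le i\le d$, and put
$$\psi_i(t,x)=t_{i+1}+(t_0,\dots,t_i)\cdot x_i,\qquad F_0(t,z,x,y)=w(z+\psi(t,x),y).$$
Every fibre of $w$ has mean $p$, so
$$F_0-p=\sum_{b\ne0}\sum_\eta\widehat w(b,\eta)\,\zeta^{b\cdot z}\eta(y)\,\zeta^{b\cdot\psi(t,x)}.$$

Fix $b$, and let $i$ be the largest index with $b_i\ne0$. For $0\le\tau<\ell^{i+1}$, consider $\zeta^{b\cdot\psi}$ times the indicator of $t\equiv\tau\pmod{\ell^{i+1}}$. It is the product of a unimodular constant, a character of $x$, and
$$\mathbf 1_{t\equiv\tau}\,\zeta^{b_it_{i+1}}=\ell^{-i-1}\sum_{\substack{h\bmod\ell^{i+2}\\ h\equiv b_i\ (\ell)}}e\Big(\frac{h(t-\tau)}{\ell^{i+2}}\Big).$$
The $x_i$-frequency is $b_i$ times the digit vector of $\tau$, so it determines $\tau$. Different tuples $(b,\eta,\tau,h)$ therefore give different characters of $E_0$.

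The corresponding coefficient has modulus $\ell^{-i-1}|\widehat w(b,\eta)|$, and its $t$-frequency has order $\ell^{i+2}\ge\ell^3$. Moving within a block adds a multiple of $\ell^i$ to $h$, which preserves $h\bmod\ell$. ∎

### A.3. An exactly flat finite model

We will use multipliers whose product over each block is $1$, because these can be realized by Gauss sums. The next lemma reshapes one member of a block, while four others absorb the change without altering their moduli.

**Lemma A.3.** *Let $H$ be a product of groups of prime order with $|H|=\ell^s(Q-1)$, where $Q>1$ is a power of $\ell^2$. There are an $\mathbb F_\ell$-vector space $V$ and a map $\varphi:V^d\times H\times H\to\mathbb F_\ell^d$ with the following property. For every nonzero $b\in\mathbb F_\ell^d$ and every flat $v$ on $H$, there are multipliers $\Lambda_0,\dots,\Lambda_4$ with product $1$ such that*
$$\big|\Lambda_0[\zeta^{b\cdot\varphi}](x,h,h')\big|=|v(h)|,\qquad\big|\Lambda_k[\zeta^{b\cdot\varphi}]\big|=1\quad(1\le k\le4).$$

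*Proof.* Let $c=-1/(Q-1)$, and let $\chi_2$ be the quadratic character of $\mathbb F_Q$. Björck's function equals $1$ at $0$ and $c+\mathrm i\sqrt{1-c^2}\,\chi_2(x)$ elsewhere. It is unimodular with mean zero. Since $Q\equiv1\pmod4$, its other Fourier sums are $1-c\pm\mathrm i\sqrt{Q(1-c^2)}$, which all have the same modulus.

Tensor this function with a chirp on $\mathbb F_\ell^s$, and take the tensor square. The result $U$ is a unimodular function on a vector space $V$, with exactly $|H|^2$ nonzero Fourier coefficients, all of equal modulus. With $Y=H\times H$, we can therefore write
$$U(x)=|Y|^{-1/2}\sum_{y'\in Y}\beta(y')\zeta^{\pi(y')\cdot x},$$
where $\pi:Y\to V$ is injective and $|\beta|=1$.

Define $\varphi(x,y)=(\pi(y)\cdot x_1,\dots,\pi(y)\cdot x_d)$, and put $x_b=\sum_ib_ix_i$. Then
$$\zeta^{b\cdot\varphi(x,y)}=\frac1{|Y|}\sum_{y'\in Y}\sum_{\eta\in\widehat Y}\overline{\eta(y')}\;\zeta^{\pi(y')\cdot x_b}\,\eta(y).\tag{1}$$
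Different pairs $(y',\eta)$ give different characters. We define the multipliers on these pairs and set them to $1$ elsewhere.

Choose a chirp $v'$ on $H$ and a nondegenerate bicharacter $[\cdot,\cdot]$ on $\widehat H$. Define flat functions $V_0,V_1,V_2$ on $Y$ by their transforms at $\eta=(\eta_1,\eta_2)$:
$$\widetilde V_0=\widetilde v(\eta_1)\widetilde{v'}(\eta_2),\qquad \widetilde V_1=\frac{[\eta_1,\eta_2]}{\widetilde v(\eta_1)},\qquad\widetilde V_2=\frac1{[\eta_1,\eta_2]\,\widetilde{v'}(\eta_2)}.$$
These transforms have product $1$, and $|V_0(h,h')|=|v(h)|$. In the inversion formula for $V_1$, the sum over $\eta_2$ selects a single $\eta_1$, so $|V_1|=1$. In the same way $|V_2|=1$.

The maps $L_1(h,h')=(5h-h',h)$ and $L_2(h,h')=(h',5h'-h)$ are bijections of $Y$, and $L_1y+L_2y=5y$. Set
$$\Lambda_k=\beta(y')\eta(y')\widetilde V_k(\eta)\quad(k=0,1,2),$$
$$\Lambda_3=\beta(y')^{-3}\eta(y'-L_1y'),\qquad\Lambda_4=\eta(y'-L_2y').$$
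Their product is $1$. By (1), the first three outputs are $U(x_b)V_k(y)$. In the last two, the sum over $\eta$ selects the unique $y'$ with $L_1y'=y$ or $L_2y'=y$, respectively. These outputs are therefore unimodular. ∎

**Lemma A.4.** *There are a group $E=\mathbb Z_T\times E'$, an element $\iota\in E'$ of order $2$, a function $F:E\to\{0,1\}$ of mean $p$, and an odd function $\theta:\widehat E\to\mathbb R$ such that:*

1. *$E'$ has no element of order $\ell^2$, and $j(\alpha)$ has order at least $\ell^3$ on the spectrum $\Sigma$ of $F-p$.*
2. *$\theta$ sums to zero over every block.*
3. *Let $\Gamma$ be any unimodular function on the nonzero points of $\frac1{2T}\mathbb Z/\mathbb Z$ for which*
$$\varepsilon(j):=\frac{\Gamma(j+\frac12)}{\Gamma(j)}\in\{\pm1\},\qquad\varepsilon(-j)=-\varepsilon(j)\qquad\big(0\neq j\in\tfrac1T\mathbb Z/\mathbb Z\big).\tag{2}$$
*Then the multiplier $e^{\mathrm i\theta(\alpha)}\Gamma(\langle\alpha,(1,\iota)\rangle)$ on $\Sigma$ maps $F-p$ to a function of constant modulus $\sigma$.*

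*Proof.* **Weights.** Take $F_0$ from Lemma A.2, and write $c_a=\widehat F_0(a)$. No block of $I$ is its own negative, because $2j(a)$ has order at least $\ell^3$. Choose blocks $I_1,\dots,I_K$, one from each opposite pair.

For $a\in I_\kappa$, put $m_\kappa=\ell^2|c_a|^2/\sigma^2$. These numbers are rational, and they sum to $1/2$ by Parseval's identity. Write $m_\kappa=M_\kappa/(2M_0)$ with positive integers satisfying $M_1+\dots+M_K=M_0$.

**Regions.** Let
$$H=\mathbb Z_2\times H_0\times H_1\times\dots\times H_{K+1},$$
where each factor is a product of groups of prime order, and $|H_\kappa|=M_\kappa$ for $0\le\kappa\le K$. Choose $H_{K+1}$ so that $|H|=\ell^s(Q-1)$ as in Lemma A.3. This is possible because every integer prime to $\ell$ divides some such $Q-1$.

Partition $H_0$ into sets $D_\kappa$ of size $M_\kappa$. Let $R_\kappa\subset H$ consist of the points whose $\mathbb Z_2$-coordinate is $0$ and whose $H_0$-coordinate lies in $D_\kappa$. Fix a bijection $h_0\mapsto\chi_{h_0}$ from $D_\kappa$ to $\widehat H_\kappa$, and a chirp $v'_i$ on each $H_i$. Put
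$$v_\kappa(h)=m_\kappa^{-1/2}\,\mathbf 1_{R_\kappa}(h)\,\chi_{h_0}(h_\kappa)\prod_{i\ge1,\ i\ne\kappa}v'_i(h_i).$$
Exactly one $h_0$ contributes to each Fourier coefficient of $v_\kappa$. That coefficient has modulus
$$\frac{m_\kappa^{-1/2}}{2M_0}\prod_{i\ge1,\ i\ne\kappa}|H_i|^{-1/2}=|H|^{-1/2},$$
so $v_\kappa$ is flat.

**The function $F$.** For each $\nu\in\mathbb F_\ell^2$, take a copy $Z_\nu$ of $V^d\times H\times H$ with its map $\varphi$. Write $h^{(\nu)}$ for its first $H$-coordinate. Take also $Z_*=(\mathbb F_\ell^2)^d\times\mathbb F_\ell^2$, with the map
$$\varphi_*(x,y_*)=(y_*\cdot x_1,\dots,y_*\cdot x_d).$$
Let $Z=Z_*\times\prod_\nu Z_\nu$, and let $\Phi:Z\to\mathbb F_\ell^d$ be the sum of all these maps.

Put $E=E_0\times Z$. Define $F$ from $F_0$ by shifting its $\mathbb F_\ell^d$-coordinate by $\Phi(\omega)$, for $\omega\in Z$. Then $F$ is binary, and
$$F(x,\omega)-p=\sum_{a\in I}c_a\,e(\langle a,x\rangle)\,\zeta^{b(a)\cdot\Phi(\omega)}.$$
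This gives property 1. Let $\iota\in Z$ have $\mathbb Z_2$-coordinate $1$ in every $h^{(\nu)}$, and all other coordinates $0$.

**The phases.** All members of $I_\kappa$ have the same $b(a)$. Label them $a_\nu$, for $\nu\in\mathbb F_\ell^2$. We give each member a multiplier on $\widehat Z$, one factor at a time.

- On $Z_\nu$, apply Lemma A.3 with $v=v_\kappa$. Give $\Lambda_0$ to $a_\nu$, give $\Lambda_1,\dots,\Lambda_4$ to four other members, and give $1$ to the rest. There are $\ell^2\ge9$ members, so this is possible.
- On $Z_*$, expansion (1) holds with $Y=\mathbb F_\ell^2$ and $\pi$ the identity. Give $a_\nu$ the multiplier $\zeta^{y'\cdot y'}\eta(y'-\nu)$. These multipliers have product $1$ over $\nu$. The output is $\mathbf 1_{y_*=\nu}\sum_{y'}\zeta^{y'\cdot y'+y'\cdot x_b}$, which has modulus $\ell\,\mathbf 1_{y_*=\nu}$.

The resulting multipliers have product $1$ over $I_\kappa$ at every point of $\widehat Z$. We can therefore choose their real arguments $\theta(a,\cdot)$ to sum to zero over $I_\kappa$. Extend $\theta$ to the opposite blocks by oddness, and by zero elsewhere. This gives property 2.

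**Constant modulus.** Let $u_a$ be the output of the multiplier $e^{\mathrm i\theta(a,\cdot)}$ on $\zeta^{b(a)\cdot\Phi}$. Oddness of $\theta$ gives $u_{-a}=\overline{u_a}$. For $a=a_\nu\in I_\kappa$, the construction gives
$$|c_au_a|=|c_{-a}u_{-a}|=\sigma\mathbf 1_{\Omega_{\kappa,\nu}},\qquad\Omega_{\kappa,\nu}=\{y_*=\nu,\ h^{(\nu)}\in R_\kappa\}.$$
The sets $\Omega_{\kappa,\nu}$ and $\Omega_{\kappa,\nu}+\iota$ together partition $Z$.

Now $\langle\alpha,(1,\iota)\rangle=j(\alpha)+\langle\alpha,\iota\rangle$, with $\langle\alpha,\iota\rangle\in\{0,\frac12\}$. The factor $\Gamma$ therefore multiplies $u_a$ by the constant $\Gamma(j(a))$, and it also translates $u_a$ by $\iota$ when $\varepsilon(j(a))=-1$. By (2), it translates exactly one of $u_a,u_{-a}$. So at every point of $E$ exactly one term is nonzero, and that term has modulus $\sigma$. ∎

### A.4. Realizing the phases

**Lemma A.5.** *There are $x_1,\dots,x_m\in E$ and real numbers $c_1,\dots,c_m$ such that, for all $\alpha\in\Sigma$,*
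$$\langle\alpha,x_i\rangle\ne0\quad(1\le i\le m),\qquad\theta(\alpha)=\sum_ic_iB(\langle\alpha,x_i\rangle).$$

*Proof.* Expand $\theta$ in characters of $\widehat E$. It is real and odd, and its block sums vanish. Hence it is a real combination of the functions $\sin2\pi\langle\alpha,x\rangle$ with $x=(t,x')$ and $\ell^2\nmid t$.

For such $x$ and for $\alpha\in\Sigma$, property 1 shows that the order of $\langle\alpha,x\rangle$ is divisible by $\ell^2$. Thus $\langle\alpha,kx\rangle\ne0$ for every squarefree $k$. By (D), the function $\sin2\pi\langle\alpha,x\rangle$ is a limit of linear combinations of the functions $B(\langle\alpha,kx\rangle)$ with $k$ squarefree. Their span is finite-dimensional, hence closed. ∎

**Lemma A.6.** *Fix a character $\chi_0$ of order $k\ge3$ modulo a prime, and real numbers $c_u$ for $u\in\mathbb Z_k^\times$. There is $\delta>0$ with the following property. For every large $X$, there are a prime $P\in[X,X+X^{1-\delta}]$, a character $\chi$ of order $k$ modulo $P$, and an integer $h$ such that, for all $x\ne0$,*
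$$\gamma_\chi(x)=e(hx)\,\gamma_{\chi_0}(x)\exp\Big(\mathrm i\sum_uc_uB(ux)\Big)+O(X^{-\delta}).$$

*Proof.* Since $B$ is odd, we may assume $c_{-u}=-c_u$. The character $\chi_0$ is the power residue symbol of some degree-one prime $\mathfrak p_0$. Apply (P) with modulus $2k^2$. We obtain a prime $\beta\mathfrak p_0$, with power residue symbol $\chi$, such that the arguments $\phi_u=-\phi_{-u}$ of $\beta_u$ equal $c_u+O(X^{-\delta})$.

Put $R'(x)=R(x)\exp(-\mathrm i\sum_u\phi_uB(ux))$ and $R'(0)=1$. Taking arguments in (W), and using $\sum_u\phi_u=0$, gives $R'(x)R'(y)=R'(x+y)$ whenever $x,y,x+y\ne0$. By (G), also $R'(x)R'(-x)=1$. So $R'$ is a character, that is, $R'(x)=e(hx)$ for some integer $h$. ∎

**Lemma A.7.** *For $k=2T$, one can choose $\chi_0$ and $(c_u)$ so that $\Gamma(x)=\gamma_{\chi_0}(x)\exp(\mathrm i\sum_uc_uB(ux))$ satisfies (2).*

*Proof.* Take a prime congruent to $1$ modulo $T$ and to $3$ modulo $4$. Let $\chi_0$ have order $2T$ modulo this prime, so that $\chi_0(-1)=-1$. For any choice of $(c_u)$, (G) gives
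$$\varepsilon(j)\varepsilon(-j)=-1.\tag{3}$$

The numbers $c_u$ add $\sum_uc_uD(uj)$ to the argument of $\varepsilon(j)$, where
$$D(x)=B(x+\tfrac12)-B(x)=B(2x)-2B(x).$$
For every odd Dirichlet character $\psi$ modulo the prime power $T$,
$$\sum_{u\in\mathbb Z_T^\times}\psi(u)D(u/T)=\big(2-\overline{\psi(2)}\big)L(0,\psi)\ne0.$$
Hence the functions $D(uj)$ span all odd functions on the points $j$ of order $T$. In view of (3), we can choose $(c_u)$ so that $\varepsilon$ equals any prescribed odd sign function on those points.

The product formula in (G), together with $\sum_{v\bmod\ell}B(x+v/\ell)=B(\ell x)$, gives
$$\varepsilon(\ell j)=\pm\prod_{v\bmod\ell}\varepsilon(j+v/\ell)\qquad(\ell j\ne0).$$
By descending induction on the order of $j$, we get $\varepsilon(j)=\pm1$ for all $j\ne0$. Oddness then follows from (3). ∎

### A.5. Proof of Theorem 3.2

**Choosing the primes.** Extend the list in Lemma A.5 to $M=2m+1$ elements by setting $x_{m+i}=-x_i$ for $i\le m$, and $x_M=(1,\iota)$. Then $\langle\alpha,x_i\rangle\ne0$ for all $i\le M$ and $\alpha\in\Sigma$. All these data depend only on $p$.

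Given $n$, define $X$ by $\prod_{i=1}^M(2^iX)=n$. For each $i$, apply Lemma A.6 at scale $2^iX$ to obtain a prime $P_i$ and a character $\chi_i$ of order $k_i$, as follows.

- For $i\le m$, use $k_i=|E|$, one fixed base character $\chi_0$, and the phase $c_iB(x)$.
- For $m<i\le2m$, use the same order and base character, and phase zero.
- For $i=M$, use the data of Lemma A.7.

Let $\delta_0\le1/2$ be an exponent valid in all these applications, and put $\epsilon=X^{-\delta_0}$. The primes are distinct for large $n$, and $N=\prod_iP_i$ satisfies $n\le N\le n(1+O(\epsilon))$.

By (G), the base factors for $x_i$ and $-x_i$ multiply to a character in $\alpha$. So for some $x_0\in E$,
$$\prod_{i=1}^M\gamma_{\chi_i}(\langle\alpha,x_i\rangle)=e(\langle\alpha,x_0\rangle)\,e^{\mathrm i\theta(\alpha)}\,\Gamma(\langle\alpha,x_M\rangle)+O(\epsilon)\qquad(\alpha\in\Sigma).\tag{4}$$

**The cyclotomic pattern.** Identify $\mathbb Z_N$ with $\prod_i\mathbb F_{P_i}$, and write $\chi_i(s)=e(\operatorname{ind}_i(s)/k_i)$. Define
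$$f(s)=F\Big(\sum_i\operatorname{ind}_i(s_i)\,x_i\Big)-p$$
when all $s_i\ne0$, and $f(s)=0$ otherwise. This is well defined because $k_ix_i=0$.

Expand $F-p$ in characters. Each term of $f$ is then a product of *nontrivial* multiplicative characters, one for each prime. The DFT $\sum_sf(s)e(\sum_i\xi_is_i/P_i)$ therefore vanishes if some $\xi_i=0$. Otherwise it equals
$$\sqrt N\sum_{\alpha\in\Sigma}\widehat F(\alpha)\prod_i\gamma_{\chi_i}(\langle\alpha,x_i\rangle)\;e\Big(-\Big\langle\alpha,\sum_i\operatorname{ind}_i(\xi_i)x_i\Big\rangle\Big).$$
By (4) and Lemma A.4, this has modulus $\sigma\sqrt N(1+O(\epsilon))$.

**Filling the missing frequencies.** For $S\subset\{1,\dots,M\}$, put $N_S=\prod_{i\in S}P_i$. Using Legendre symbols, define
$$f'(s)=\sigma\sum_{\emptyset\ne S\subsetneq\{1,\dots,M\}}\sqrt{N_S/N}\,\prod_{i\in S}\Big(\frac{s_i}{P_i}\Big).$$
Then $|f'|=O(X^{-1/2})=O(\epsilon)$. The term indexed by $S$ has DFT of modulus $\sigma\sqrt N$ where $\{i:\xi_i\ne0\}=S$, and DFT zero elsewhere. Hence $f+f'$ has mean zero, and its DFT has modulus $\sigma\sqrt N(1+O(\epsilon))$ at every $\xi\ne0$.

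**Rounding.** For a large enough constant $c$, the function
$$f_1=p+(1-c\epsilon)(f+f')$$
takes values in $[0,1]$. It is within $O(\epsilon)$ of $\{0,1\}$ except at $O(N/X)$ points. Therefore $\sum_sf_1(s)(1-f_1(s))=O(\epsilon N)$.

Choose independent Bernoulli variables $a_s$ with means $f_1(s)$. By Bernstein's inequality and a union bound, with positive probability every DFT value of $a-f_1$ is $O(\sqrt{\epsilon N\log N})$. This includes the zero frequency, so changing $O(\sqrt{\epsilon N\log N})$ entries makes the weight exactly $\lfloor pN\rfloor$. The resulting pattern satisfies
$$|\lambda_k|=\sigma\sqrt N\big(1+O(\sqrt{\epsilon\log N})\big)\qquad(k\ne0).$$
Since $\epsilon\asymp n^{-\delta_0/M}$, the theorem holds with $\delta=\delta_0/(3M)$. ∎

### A.6. Proof of Proposition 3.1

Let $s_1\ge\dots\ge s_n$ be the singular values of $\mathbf A$. Testing on the all-ones vector gives $s_1\ge n\rho$. Since the entries lie in $[0,1]$, we have $\sum_is_i^2\le n^2\rho$. Hence $\sum_{i\ge2}s_i^2\le n^2\rho(1-\rho)$.

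Jensen's inequality, applied to the $n$ numbers $0,s_2^2,\dots,s_n^2$, bounds the contribution of $s_2,\dots,s_n$ to $\overline{\mathcal I}$ by $C(\rho)$. As $s_1\le n$, the remaining term is at most $\frac1n\log(1+n/W)$. ∎

### A.7. Proof of Theorem 3.3

Part 1 follows by substituting the eigenvalues from Theorem 3.2. The zero frequency contributes $O(\log N/N)$.

For part 2, take the leading $n\times n$ block of the circulant matrix of order $N$. It is an on-off Toeplitz matrix. At most $2N(N-n)$ entries are removed, so $\rho=p+O(n^{-\delta})$.

For large $N$, every squared singular value of the circulant is at least $N\sigma^2(1-N^{-\delta})$. By interlacing, at least $N-2(N-n)=n-O(n^{1-\delta})$ squared singular values of the block satisfy the same bound. Thus $\overline{\mathcal I}\ge C(p)-O(n^{-\delta})$. Proposition 3.1 gives the matching upper bound.

Finally, $J/W=q(q-2r)/r^2$ is equivalent to $p^\star=r/q$. The last assertion follows from parts 1 and 2 and Proposition 3.1. ∎
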